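\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmicx,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\bC}{\bm{C}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bw}{\bm{w}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}

\begin{document}

\title{A Short Convergence Proof for\\ Robust Non-Linear Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

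\begin{abstract}
Robust Non-Linear Matrix Factorization (RNLMF) removes sparse noise from a
data matrix by factoring its image in a Gaussian feature space. The
convergence theorem of Fan, Yang, and Udell states that the increments of the
objective and of all three blocks of variables tend to zero when the damping
parameters are large enough. Its proof treats the blocks separately and relies
on approximate expansions of the kernel. In this work, we give a short proof
that uses no approximation. The main observation is that any improvement over
the zero factorization bounds the coefficients from above and the adaptive
damping of the noise update from below. After that, one standard descent
inequality handles all three blocks. The proof is valid for every kernel width
and gives explicit thresholds that do not depend on the iteration.
\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{ata} that lie near a nonlinear manifold often form a matrix
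of high rank, even though their image under a kernel feature map has nearly
low rank. Fan, Yang, and Udell \cite{FYU} used this fact to build a denoising
method, RNLMF, which alternately updates a coefficient matrix $\bC$, a
dictionary $\bD$, and a noise matrix $\bE$. Their Theorem~1 says that, without
momentum and with enough damping, the changes in $\bC$, $\bD$, $\bE$, and the
objective between consecutive iterations tend to zero.\footnote{Numbering and
descriptions of \cite{FYU} refer to its arXiv version.}

The obstacle to a quick proof is that the algorithm computes its step sizes
from the current iterate. The update of $\bD$ inverts an approximate Hessian.
The update of $\bE$ divides by the largest absolute value of certain signed
sums of kernel values, and these sums could be small through cancellation or
through the decay of the kernel. In this paper, we show that the value of the
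objective alone controls both quantities, which reduces the theorem to a short
induction.

\section{Related work and our contribution}
\subsection{Kernelized factorization}
Kernel dictionary learning was studied in \cite{Liu,Quan}, among other works,
and the relaxed Newton update of the dictionary comes from \cite{FanUdell}.
The only earlier proof of the RNLMF convergence theorem that we know is the
original one. It combines three descent lemmas, one for each block
\cite[Lemmas 5--7]{FYU}. For $\bD$ and $\bE$, it expands the Gaussian kernel
in polynomial kernels, truncates the series on the assumption that the kernel
is wide, and compares perturbed gradients through approximate inequalities. It
then sums the decreases of the objective. To pass from summable decreases to
vanishing steps, one needs the constants in the three lemmas to be uniform
over the iterations, a point that \cite{FYU} leaves implicit.

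\subsection{Block proximal gradient methods}
Summing a sufficient decrease inequality is a standard technique; see Bolte,
Sabach, and Teboulle \cite{PALM} and, for variable metrics, Chouzenoux,
Pesquet, and Repetti \cite{CPR}. Our Lemma~\ref{lem:descent} is the usual
inequality of this literature for a convex penalty, and we claim no novelty
for it. The general convergence theorems do not apply directly, however. They
assume uniform bounds on the Lipschitz moduli or the metrics along the
iterates \cite{PALM,CPR}, or a coercive objective and a uniform margin in the
step sizes \cite{Yang}. The RNLMF objective is not coercive, and the uniform
bounds are exactly what has to be proved. Bounding the weights of the atoms by
the objective value, and thereby the smoothness in their positions, is a
familiar device in sparse optimization over measures \cite{Chizat}.

\subsection{Contributions of this paper}
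We prove \cite[Theorem 1]{FYU} from first principles. The new ingredient is a
two-line lower bound on the adaptive damping of the noise update
(Lemma~\ref{lem:level}). Together with the exact Hessian of a Gaussian, it
replaces the series expansion and both perturbation analyses. We need no
assumption on the kernel width, no bound on $\bD$, $\bE$, or the data, and no
upper bound on the damping. The same proof covers the squared Frobenius
penalty on $\bC$, for which \cite{FYU} omits the argument.

\section{Robust Non-Linear Matrix Factorization}
\subsection{Objective function}
Let $\hat{\bm X}\in\mathbb R^{m\times n}$ be the data. The variables are
$\bD\in\mathbb R^{m\times d}$, $\bC\in\mathbb R^{d\times n}$, and
$\bE\in\mathbb R^{m\times n}$, and we write $\bY=\hat{\bm X}-\bE$. Columns and
entries of a matrix are denoted by the corresponding lowercase letter. The
norm $\|\cdot\|_1$ is entrywise and $\|\cdot\|_2$ is the operator norm.
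Hessians are regarded as operators on matrices with the trace inner product.

Let $\phi$ be the feature map of the Gaussian kernel\footnote{This is the
normalization used in the gradient formulas and proofs of \cite{FYU}. Its
first definition of the kernel omits the factor $2$, which amounts to
rescaling $\sigma$.}
\[
\cK(\bm x,\bm y)=k(\bm x-\bm y),\qquad
k(\bm u)=\exp\Big(-\frac{\|\bm u\|^2}{2\sigma^2}\Big).
\]
Set $\bm G=\bC\bC^\top$ and define $\bm P\in\mathbb R^{d\times n}$,
$\bm Q\in\mathbb R^{d\times d}$, and $\bw\in\mathbb R^n$ by
\begin{gather*}
p_{ij}=c_{ij}\,k(\bm d_i-\bm y_j),\qquad
q_{il}=g_{il}\,k(\bm d_i-\bm d_l),\\
w_j=\textstyle\sum_i p_{ij}.
\end{gather*}
In the notation of \cite{FYU}, $\bm P=-\bm W_1^\top=-\bm W_3$ and
$\bm Q=2\bm W_2$. Since $k(\bm 0)=1$, the factorization loss is
\begin{equation}\label{eq:loss}
\begin{aligned}
\cL(\bD,\bC,\bE)&=\tfrac12\|\phi(\bY)-\phi(\bD)\bC\|_F^2\\
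&=\frac n2-\sum_{i,j}p_{ij}+\frac12\sum_{i,l}q_{il}.
\end{aligned}
\end{equation}
RNLMF minimizes
\[
\cJ(\bD,\bC,\bE)=\cL(\bD,\bC,\bE)+\lambda_C\cR(\bC)+\lambda_E\cR(\bE),
\]
where $\lambda_C,\lambda_E>0$. The penalty $\cR(\bC)$ is $\|\bC\|_1$, the
nuclear norm $\|\bC\|_*$, or $\frac12\|\bC\|_F^2$. The penalty $\cR(\bE)$ is
$\|\bE\|_1$, $\sum_j\|\bm e_j\|$, or $\frac12\|\bE\|_F^2$. As in \cite{FYU},
the constant $\frac12\|\phi(\bD)\|_F^2=d/2$ is left out of the objective.

\subsection{Bounds from the objective value}
The zero factorization has $\cJ(\bD,\bm 0,\bm 0)=n/2$. The following lemma
says that at any better point, $\bC$ is not large and $\bw$ is not small.

\begin{lemma}\label{lem:level}
If $\cJ(\bD,\bC,\bE)\le n/2-\delta$, then
\[
\lambda_C\cR(\bC)+\delta\le n\min\{\tfrac12,\|\bw\|_\infty\}.
\]
\end{lemma}

\section{Optimization for RNLMF}
We recall the algorithm of \cite{FYU} with momentum parameter $\eta=0$. Every
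update replaces one block $\bZ$ by $\bZ+\bV$, where
\begin{equation}\label{eq:step}
\bV=\argmin_{\bm U}\ \langle\nabla f(\bZ),\bm U\rangle
+\tfrac12\|\bm U\|_{\cM}^2+r(\bZ+\bm U).
\end{equation}
Here $f$ is smooth, $r$ is convex, and $f+r$ is $\cJ$ as a function of that
block, up to a constant. The metric $\cM$ is a self-adjoint positive definite
operator, and $\|\bm U\|_{\cM}^2=\langle\bm U,\cM\bm U\rangle$. Thus one
lemma serves for all the updates.

\begin{lemma}\label{lem:descent}
Suppose the step \eqref{eq:step} satisfies
\begin{equation}\label{eq:major}
f(\bZ+\bV)\le f(\bZ)+\langle\nabla f(\bZ),\bV\rangle+\tfrac12\|\bV\|_{\cM}^2,
\end{equation}
as it does by Taylor's theorem if $\nabla^2f\preceq\cM$ everywhere. Then it
lowers $f+r$ by at least $\frac12\|\bV\|_{\cM}^2$.
\end{lemma}

In each update below, all quantities are evaluated at the most recent values
of the three blocks.

\subsection{Update $\bC$ by proximal gradient or in closed form}
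When $\cR(\bC)$ is $\|\bC\|_1$ or $\|\bC\|_*$, the update is \eqref{eq:step}
with $f=\cL$, $r=\lambda_C\cR$, and
\begin{equation}\label{eq:C}
\cM=\tau_C^t\bI,\qquad \tau_C^t>\|\cK(\bD,\bD)\|_2.
\end{equation}
This is entrywise or singular value soft thresholding. When
$\cR(\bC)=\frac12\|\bC\|_F^2$, the update is the exact minimizer
\begin{equation}\label{eq:ridge}
\bC_t=(\cK(\bD,\bD)+\lambda_C\bI)^{-1}\cK(\bD,\bY).
\end{equation}

\subsection{Update $\bD$ by a relaxed Newton step}
The dictionary update is
\begin{equation}\label{eq:D}
\begin{aligned}
\bD_t&=\bD_{t-1}-\tfrac1{\tau_D^t}\nabla_{\bD}\cL\,(\bH+\mu\bI)^{-1},\\
\sigma^2\bH&=\diag(\bm P\bm 1)+\bm Q-\diag(\bm Q\bm 1).
\end{aligned}
\end{equation}
When $\bH+\mu\bI\succ0$, this is \eqref{eq:step} with $f=\cL$, $r=0$, and
$\cM\bm U=\tau_D^t\bm U(\bH+\mu\bI)$. We do not need $\bH$ to approximate the
Hessian. It is enough that both are bounded in terms of $\bC$ alone.

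\begin{lemma}\label{lem:curv}
At every point $(\bD,\bC,\bE)$,
\begin{align*}
\|\nabla_{\bE}^2\cL\|_2&\le\|\bC\|_1/\sigma^2,\\
\max\{\|\nabla_{\bD}^2\cL\|_2,\|\bH\|_2\}
&\le(\|\bC\|_1+\|\bC\|_1^2)/\sigma^2.
\end{align*}
\end{lemma}

\subsection{Update $\bE$ by proximal gradient}
The noise update is \eqref{eq:step} with $f=\cL$, $r=\lambda_E\cR$, and
\begin{equation}\label{eq:E}
\cM=\tau_E^t\bI,\qquad \tau_E^t=\xi\|\bw\|_\infty/\sigma^2.
\end{equation}
If $\bC_t=\bm 0$ and $\bE_{t-1}=\bm 0$, then $\tau_E^t=0$ and the thresholding
formulas of \cite{FYU} are undefined. Problem \eqref{eq:step} still has a
unique solution, which gives $\bE_t=\bm 0$, and we use it. The proof shows
that $\tau_E^t$ vanishes in no other case.

\subsection{The overall algorithm}
Algorithm~\ref{alg} collects the three updates. The initial dictionary is
random in \cite{FYU}; here it is arbitrary.

\begin{algorithm}[h]
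\caption{RNLMF \cite{FYU} with $\eta=0$}\label{alg}
\begin{algorithmic}[1]
\Require $\hat{\bm X}$, $\bD_0$, $\lambda_C$, $\lambda_E$, $\sigma$,
$\tau_C^t$, $\tau_D^t$, $\mu$, $\xi$.
\State Set $\bC_0=\bm 0$ and $\bE_0=\bm 0$.
\For{$t=1,2,\ldots$}
\State Compute $\bC_t$ from \eqref{eq:step} and \eqref{eq:C}, or from \eqref{eq:ridge}.
\State Compute $\bD_t$ from \eqref{eq:D}.
\State Compute $\bE_t$ from \eqref{eq:step} and \eqref{eq:E}.
\EndFor
\end{algorithmic}
\end{algorithm}

Put $\lambda=\lambda_C$ if $\cR(\bC)=\|\bC\|_1$, and
$\lambda=\lambda_C/\sqrt{dn}$ if $\cR(\bC)=\|\bC\|_*$. Because
$\|\bC\|_1\le\sqrt{dn}\|\bC\|_F\le\sqrt{dn}\|\bC\|_*$, in both cases
\begin{equation}\label{eq:lambda}
\lambda\|\bC\|_1\le\lambda_C\cR(\bC).
\end{equation}
Define
\[
b=\frac n{2\lambda},\qquad \beta=\frac{b+b^2}{\sigma^2}.
\]
The next result is \cite[Theorem 1]{FYU}, with explicit thresholds in place of
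the hypothesis that $\tau_D^t$, $\mu$, and $\xi$ be sufficiently large.

\begin{theorem}\label{thm}
Run Algorithm~\ref{alg} with $\cR(\bC)=\|\bC\|_1$ or $\|\bC\|_*$ and with
\[
\tau_D^t\ge1,\qquad \mu\ge2\beta,\qquad \xi\ge n/\lambda.
\]
Then $\cJ_t:=\cJ(\bD_t,\bC_t,\bE_t)$ is nonincreasing and, as $t\to\infty$,
\begin{align*}
\cJ_t-\cJ_{t-1}&\to0, & \|\bD_t-\bD_{t-1}\|_F&\to0,\\
\|\bC_t-\bC_{t-1}\|_F&\to0, & \|\bE_t-\bE_{t-1}\|_F&\to0.
\end{align*}
\end{theorem}

\begin{remark}
\textup{The thresholds depend only on $n$, $d$, $\lambda_C$, and $\sigma$, and
no uniform margin is required in \eqref{eq:C}. The thresholds are
conservative. In particular, they do not justify the choice $\mu=0$,
$\tau_D^t=\xi=1$ that is reported to work in practice in \cite{FYU}.}
\end{remark}

The squared Frobenius penalty needs only a different $\lambda$.

\begin{corollary}\label{cor:ridge}
Theorem~\ref{thm} also holds for $\cR(\bC)=\frac12\|\bC\|_F^2$, with
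$\lambda=\lambda_C\|\bC_1\|_F/\sqrt{2dn}$. This number is positive and does
not depend on $\tau_D^t$, $\mu$, or $\xi$.
\end{corollary}

One may also understand ``sufficiently large'' one iteration at a time, as the
lemmas of \cite{FYU} do. Then even Lemma~\ref{lem:curv} is unnecessary.

\begin{corollary}\label{cor:local}
Take any of the three penalties on $\bC$, and fix $\mu\ge0$ and
$\xi,\epsilon>0$. Suppose that in every iteration
$\tau_D^t(\bH+\mu\bI)\succeq\epsilon\bI$ and the updates of $\bD$ and $\bE$
satisfy \eqref{eq:major}. Then the conclusions of Theorem~\ref{thm} hold.
\end{corollary}

Whenever $\bH+\mu\bI\succ0$, even with $\mu=0$, the two conditions on the
update of $\bD$ hold for all large $\tau_D^t$. The condition on the update of
$\bE$ holds when $\tau_E^t$ is at least the Lipschitz constant of
$\nabla_{\bE}\cL$.

\section{Conclusion}
We have given a short and exact proof of the convergence theorem for RNLMF.
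The first nonzero coefficient matrix takes the objective below $n/2$. From
then on, the objective value keeps each metric above the curvature of its
block and away from zero, so that every step is a descent step. Like the
original theorem, the result concerns consecutive iterates and does not assert
that the whole sequence converges to a critical point.

\appendices
\section*{Appendix}
\subsection{Proof for Lemma \ref{lem:level}}
\begin{proof}
The hypothesis gives $\lambda_C\cR(\bC)+\delta\le n/2-\cL$. Now $\cL\ge0$, and
$n/2-\cL\le\sum_jw_j\le n\|\bw\|_\infty$ by \eqref{eq:loss}, because
$\sum_{i,l}q_{il}=\|\phi(\bD)\bC\|_F^2\ge0$.
\end{proof}

\subsection{Proof for Lemma \ref{lem:descent}}
\begin{proof}
By optimality in \eqref{eq:step}, $-\nabla f(\bZ)-\cM\bV$ is a subgradient of
$r$ at $\bZ+\bV$. Hence
\[
r(\bZ+\bV)\le r(\bZ)-\langle\nabla f(\bZ),\bV\rangle-\|\bV\|_{\cM}^2.
\]
Add this to \eqref{eq:major}.
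\end{proof}

\subsection{Proof for Lemma \ref{lem:curv}}
\begin{proof}
With $s=\|\bm u\|^2/\sigma^2$, each eigenvalue of
$\sigma^2\nabla^2k(\bm u)=k(\bm u)(\bm u\bm u^\top/\sigma^2-\bI)$ is
$-e^{-s/2}$ or $(s-1)e^{-s/2}$, and so lies in $[-1,1]$. Let $\|\bV\|_F=1$,
so that $\|\bm v_i\|^2\le1$ and $\|\bm v_i-\bm v_l\|^2\le2$. By
\eqref{eq:loss}, the second derivative of $\sigma^2\cL$ when $\bE$ moves in
the direction $\bV$ has absolute value at most
$\sum_{i,j}|c_{ij}|\|\bm v_j\|^2\le\|\bC\|_1$. When $\bD$ moves instead, the
bound is
\[
\sum_{i,j}|c_{ij}|\|\bm v_i\|^2+\frac12\sum_{i,l}|g_{il}|\|\bm v_i-\bm v_l\|^2
\le\|\bC\|_1+\|\bm G\|_1,
\]
and $\|\bm G\|_1\le\|\bC\|_1^2$. As $0<k\le1$, the same sum bounds the
absolute value of
\[
\sigma^2\langle\bV,\bV\bH\rangle
=\sum_{i,j}p_{ij}\|\bm v_i\|^2-\frac12\sum_{i,l}q_{il}\|\bm v_i-\bm v_l\|^2.
\]
The three operators are self-adjoint, so these bounds on their quadratic forms
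bound their norms.
\end{proof}

\subsection{Proof for Theorem \ref{thm}}
\begin{proof}
The iterate stays at $(\bD_0,\bm 0,\bm 0)$ until some $\bC_t$ is nonzero. If
that never happens, there is nothing to prove. Otherwise, shift the index so
that $\bC_1\ne\bm 0$, and put $\delta=\frac12\|\bC_1\|_F^2$.

The Hessian $\nabla_{\bC}^2\cL$ is left multiplication by $\cK(\bD,\bD)$,
which has unit diagonal. Thus $\tau_C^t>\|\nabla_{\bC}^2\cL\|_2\ge1$, and by
Lemma~\ref{lem:descent} every update of $\bC$ lowers $\cJ$ by at least
$\frac12\|\bC_t-\bC_{t-1}\|_F^2$. After the first one, $\cJ\le n/2-\delta$.

At any point where $\cJ\le n/2-\delta$, Lemma~\ref{lem:level} and
\eqref{eq:lambda} give
\begin{equation}\label{eq:key}
\lambda\|\bC\|_1+\delta\le n\min\{\tfrac12,\|\bw\|_\infty\}.
\end{equation}
So $\|\bC\|_1\le b$, and $\|\bH\|_2\le\beta$ by Lemma~\ref{lem:curv}. The
metrics computed at such a point therefore satisfy
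\[
\tau_D^t(\bH+\mu\bI)\succeq\beta\bI,\qquad
\tau_E^t\ge\frac{\|\bC\|_1}{\sigma^2}+\frac{\delta}{\lambda\sigma^2}.
\]
By Lemma~\ref{lem:curv}, they dominate $\nabla_{\bD}^2\cL$ and
$\nabla_{\bE}^2\cL$, respectively, for this $\bC$ and all $\bD$ and $\bE$.
Hence Lemma~\ref{lem:descent} applies to whichever update comes next, and
$\cJ\le n/2-\delta$ persists. By induction, for all $t\ge1$,
\begin{multline*}
\cJ_{t-1}-\cJ_t\ge\frac\gamma2\Big(\|\bC_t-\bC_{t-1}\|_F^2\\
+\|\bD_t-\bD_{t-1}\|_F^2+\|\bE_t-\bE_{t-1}\|_F^2\Big),
\end{multline*}
where $\gamma=\min\{1,\beta,\delta/(\lambda\sigma^2)\}>0$. The sequence
$\cJ_t$ is nonincreasing and nonnegative, so the left side tends to zero. All
four limits follow.
\end{proof}

\subsection{Proof for Corollary \ref{cor:ridge}}
\begin{proof}
Update \eqref{eq:ridge} is \eqref{eq:step} with the quadratic
$f=\cL+\lambda_C\cR$, $r=0$, and $\cM=\nabla^2f\succeq\lambda_C\bI$. It lowers
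$\cJ$ by at least $\frac{\lambda_C}2\|\bC_t-\bC_{t-1}\|_F^2$. The matrix
$\bC_1$ is computed before $\tau_D^t$, $\mu$, or $\xi$ is used, and it is
nonzero because $\cK(\bD_0,\hat{\bm X})\ne\bm 0$. So the first update gives
$\cJ\le n/2-2\delta$, where $\delta=\frac{\lambda_C}4\|\bC_1\|_F^2>0$. Also,
\[
\tfrac{\lambda_C}2\|\bC\|_F^2+\delta
\ge\sqrt{2\lambda_C\delta}\,\|\bC\|_F\ge\lambda\|\bC\|_1.
\]
Thus Lemma~\ref{lem:level} yields \eqref{eq:key} wherever
$\cJ\le n/2-2\delta$. The induction in the proof of Theorem~\ref{thm} now runs
on this sublevel set, with
$\gamma=\min\{\lambda_C,\beta,\delta/(\lambda\sigma^2)\}$.
\end{proof}

\subsection{Proof for Corollary \ref{cor:local}}
\begin{proof}
As above, either the sequence is constant or the first nonzero $\bC_t$ gives
$\cJ\le n/2-\delta$ for some $\delta>0$. On this sublevel set,
Lemma~\ref{lem:level} gives $\tau_E^t\ge\xi\delta/(n\sigma^2)$, and
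Lemma~\ref{lem:descent} applies by hypothesis. The same induction works with
$\gamma=\min\{1,\lambda_C,\epsilon,\xi\delta/(n\sigma^2)\}$.
\end{proof}

\end{document}
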